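\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Id}{I\!d}
\newcommand{\Om}{{\bm{\Omega}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\br}{{\bm{r}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newenvironment{pf}{\par\noindent{\bf Proof:}\ }{\hfill$\bullet$\par\medskip}

\title{An octree preconditioner leads to opacity-independent convergence in numerical line transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

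\begin{document}
\maketitle

\begin{abstract}
We consider the transfer of a spectral line through a square or a cube made of $n^d$ homogeneous cells. The cell opacities are arbitrary positive numbers, and absorption may vanish. Scattering may be anisotropic and partially coherent, provided that a fixed fraction of it is isotropic with complete frequency redistribution. We use discrete ordinates, exact transport along rays, a piecewise constant Galerkin method on any dyadic refinement of the cells, and a frequency grid that resolves the line out to its transparent wings. We construct an explicit octree preconditioner and prove that, for Voigt profiles with damping, width and bulk velocity in fixed ranges, $O(\sqrt{R}\log 2n)$ formal solutions suffice per digit of accuracy in the energy norm. Here $R\le n$ depends only on $n$ and on the angular quadrature, assumed symmetric and nondegenerate. When the quadrature resolves the cells, the bound is $O(\log^{3/2}2n)$. It is independent of the optical thickness, the opacity contrast, the arrangement of the cells, the absorption and the mesh. The proof rests on a velocity averaging estimate that does not involve the opacity. We also show that unpreconditioned GMRES can require at least a multiple of $T^{1/4}$ iterations at optical thickness $T$.
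\end{abstract}

\section{Introduction}
Most of what is known about stellar atmospheres is inferred from spectral lines, and their interpretation requires the solution of radiative transfer (RT) problems out of local thermodynamic equilibrium. These problems are large, since the unknown depends on position, direction and frequency. They are also ill conditioned, since the opacity of a strong line is huge and changes by many orders of magnitude within the domain. Their matrices are rarely assembled, so the cost of a solver is measured in \textit{formal solutions}, i.e. integrations of the RT equation with a given source.

Benedusi, Riva, Belluzzi and Serra-Capizzano \cite{BRBS} recently used eigenvalue clustering to explain why Krylov methods are insensitive to the discretization parameters in a given medium. They expect robustness with respect to the physical parameters as well, and leave this question open, together with the effect of the geometry. This is the question addressed here: can the number of formal solutions be bounded without any control on the opacity field?

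For monochromatic problems, the standard tool is diffusion synthetic acceleration \cite{AL}. Schlottbom has proved that its convergence factor is at most $0.2247$ in every heterogeneous slab \cite{Sch1}, and in convex multidimensional domains with constant total opacity \cite{Sch2}. For variable opacity and weak absorption, the bound in \cite{Sch2} tends to one as the contrast grows, and this loss of effectiveness is known to be real \cite{Azmy,WWM}. For spectral lines, the usual methods are accelerated lambda iteration \cite{OAB}, multigrid \cite{FTA,BL}, and preconditioning by a problem with simpler scattering \cite{JBR}. We know of no convergence bound for them that is uniform over multidimensional heterogeneous media. General solvers for diagonally dominant systems \cite{ST} do not depend on the coefficients, but they work with the entries of an assembled matrix.

This work gives such a bound for line transfer. The medium consists of $n^d$ homogeneous cells, with $d\in\{2,3\}$. The problem is reduced to a symmetric one for the isotropic part of the source function, and we construct a preconditioner for which the condition number is at most
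\begin{equation}\label{eq:intro}
C\beta^2H\,\bigl(R\log^2(2n)+1/\eta\bigr)
\end{equation}
(Theorem~\ref{th:main}). The constant $C$ depends only on $d$, the number $\beta$ measures the variation of the \textit{shape} of the line, $H$ comes from the frequency grid, and $R$ and $\eta$ come from the angular grid. For Voigt profiles with parameters in fixed ranges, and frequency grids that resolve the line, $\beta$ and $H$ are bounded. Then neither the opacity nor the mesh enters \eqref{eq:intro}. If the angular grid resolves the cells, $O(\log^{3/2}2n)$ formal solutions per digit suffice in every such medium (Theorem~\ref{th:voigt}). For a fixed angular grid the bound is $O(\sqrt n\log 2n)$, again for all opacities and meshes. A static Doppler profile costs one more factor, logarithmic in the optical thickness $T$. In contrast, the worst-case iteration count of unpreconditioned GMRES grows at least like $T^{1/4}$ (Theorem~\ref{th:lower}).

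These results assume that a fixed fraction of the scattering events redistributes photons completely. They do not cover monochromatic or purely coherent scattering, and, as in \cite{BRBS}, the model has no continuum opacity. In space we use a Galerkin method with exact transport, rather than the interpolated characteristics of \cite{BRBS}.

The reason why lines admit such a result is that a line contains all opacities below that of its core. Along one ray, the sum of the corresponding energies behaves like a Sobolev norm of order at most $1/2$ in the optical depth. In homogeneous media this fractional behavior is classical \cite{FF}. Up to logarithms, the norm of order $1/2$ can be expressed through step functions with square summable values \cite{BP,KT}, and this description is unchanged by a reparametrization of the ray. We can therefore replace optical depth by geometric distance on each ray, which removes the medium, and then combine the directions by the Fourier argument of the velocity averaging lemma \cite{GLPS}. The preconditioner that results combines escape probabilities \cite{Ryb}, multilevel Haar norms \cite{Osw} and support trees \cite{GMZ}.

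This work is organized as follows. Section~\ref{sec:model} presents the model. Section~\ref{sec:disc} describes the discretization, the assumptions and the preconditioner. Section~\ref{sec:spec} contains the tools and the main results. In Section~\ref{sec:appl} we evaluate the constants for standard profiles and quadratures and prove the lower bound. Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}
Let $D=[0,1]^d$, with $d\in\{2,3\}$. A \textit{ray} is a pair $\br=(\Om,\nu)$ of a direction $\Om\in\mathbb S^{d-1}$ and a reduced frequency $\nu\in\mathbb R$, measured from the line center. The intensity $I$ and the source function $S$ satisfy
\begin{align}
\Om\cdot\nabla I(\bx,\br)&=\chi(\bx,\br)\,[S(\bx,\br)-I(\bx,\br)],\label{eq:RT}\\
S(\bx,\br)&=\frac{\gamma(\bx)}{\phi(\bx,\br)}\int\Phi(\bx,\br,\br')\,I(\bx,\br')\,\mathrm d\br'+t(\bx,\br),\label{eq:S}
\end{align}
with prescribed incoming radiation on $\partial D$. Here $\mathrm d\br$ is the normalized surface measure times $\mathrm d\nu$, $\phi$ is the line profile, $\Phi$ is the redistribution function and $t$ is a given thermal source. In terms of the frequency-integrated absorption and scattering coefficients $\kappa$ and $\sigma$,
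\[
k=\kappa+\sigma,\qquad \chi=k\phi,\qquad \gamma=\sigma/k .
\]
This is the model of \cite{BRBS}. A bulk velocity $\bm v$ gives a profile $\phi=\varphi_{\bx}(\nu-\bm v(\bx)\cdot\Om)$, with $\varphi_{\bx}$ even.

The medium is given on the uniform grid of $n^d$ \textit{cells}, where $n=2^L$. We stress that $n$ describes the medium and not the computational mesh, which may be arbitrarily finer. We fix a number $T\ge1$ such that $\int_{\ell\cap D} k\,\mathrm ds\le T$ for every straight line $\ell$, and we set
\[
J=\lceil\log_2T\rceil .
\]
Throughout, $C$ denotes positive constants that depend only on $d$.

\section{Discretization and operator assembly}\label{sec:disc}

\subsection{Discrete ordinates and assumptions}\label{sec:ass}
We take finitely many directions with weights $w_\Om>0$ summing to one, and assume that this quadrature is invariant under sign changes of the coordinates. We take $N_\nu$ frequencies with weights $\omega_\nu>0$, invariant under $\nu\mapsto-\nu$. The integral in \eqref{eq:S} becomes a sum with weights $W_\br=w_\Om\omega_\nu$. We make the following assumptions.
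\begin{itemize}
\item[(A1)] The functions $\sigma>0$, $\kappa\ge0$, $\phi(\cdot,\br)$ and $\Phi(\cdot,\br,\br')$ are constant on each cell.
\item[(A2)] We have $\sum_\br W_\br\phi(\bx,\br)=1$ and $\phi(\bx,-\br)=\phi(\bx,\br)$. There are a reference profile $\phi_0(\nu)\in(0,1]$ and a number $\beta\ge1$ with $\beta^{-1}\phi_0(\nu)\le\phi(\bx,\Om,\nu)\le\beta\phi_0(\nu)$.
\item[(A3)] We have $\sum_{\br'}W_{\br'}\Phi(\bx,\br,\br')=\sum_{\br'}W_{\br'}\Phi(\bx,\br',\br)=\phi(\bx,\br)$ and, for some $g\in[0,1)$,
\[
\Phi(\bx,\br,\br')\ge(1-g)\,\phi(\bx,\br)\,\phi(\bx,\br').
\]
\end{itemize}
No bound and no relation between different cells is imposed on $\sigma$ or $\kappa$. Nearly empty cavities, opaque clumps and absorbing walls are all allowed. Isotropic scattering with complete redistribution (CRD) has $g=0$. For $d=3$, the dipole CRD kernel $\frac34(1+(\Om\cdot\Om')^2)\phi\phi'$ satisfies the inequality in (A3) with $g=1/4$. A partial redistribution kernel that contains a fraction $\alpha$ of the latter satisfies it with $g=1-3\alpha/4$.

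We group the frequencies according to their opacity, and give the groups the weights
\begin{equation}\label{eq:m}
m_j=\sum_{2^{-j-1}<\phi_0(\nu)\le2^{-j}}\omega_\nu\quad(0\le j<J),\qquad
m_J=2^J\sum_{\phi_0(\nu)\le2^{-J}}\omega_\nu\phi_0(\nu).
\end{equation}
The last group consists of the transparent wings. Our final assumption is the following.
\begin{itemize}
\item[(A4)] All the $m_j$ are positive, and some direction has no vanishing coordinate.
\end{itemize}
In particular $J+1\le N_\nu$. The quadratures enter our estimates through the three numbers
\begin{equation}\label{eq:HR}
H=\max_{0\le i\le J}\Bigl(\sum_{j=0}^{i}m_j\Bigr)\Bigl(\sum_{j=i}^{J}\frac1{m_j}\Bigr),\quad
R=\max_{|\bm e|=1}\sum_\Om\frac{w_\Om}{|\Om\cdot\bm e|+1/n},\quad
\eta=\sum_\Om w_\Om\min_i\Omega_i^2 .
\end{equation}
They satisfy $H\ge1$, $1/2\le R\le n$ and $0<\eta\le1$, and are estimated in Section~\ref{sec:appl}.

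\subsection{Transfer and scattering operators}
For functions of $(\bx,\br)$ we use the inner product
\[
\langle S,S'\rangle=\sum_\br W_\br\int_D\chi\,S\,S'\,\mathrm d\bx,
\]
with norm $\|\cdot\|$. If $u$ depends only on $\bx$, then $\|u\|^2=\int_Dku^2\,\mathrm d\bx$. Unweighted $L^2$ norms always carry a subscript. The orthogonal projection onto the functions of $\bx$ alone is $\Pi S=\sum_\br W_\br\phi S$.

The mesh is obtained from the cells by repeatedly splitting cubes into $2^d$ equal cubes, uniformly or adaptively, and has $N_s$ elements. Let $V_N$ be the space of functions that are constant on each element for each ray, and let $U_N=\Pi V_N$. By (A1), averaging over the elements is the orthogonal projection onto $V_N$.

Let $\Lambda S$ be the solution of \eqref{eq:RT} with no incoming radiation. The transfer operator $\Lambda_N:V_N\to V_N$ is $\Lambda$ followed by averaging over the elements. One application of $\Lambda_N$ is one formal solution. On a line with optical depth $\tau\in[0,\tau_*]$, $\mathrm d\tau=\chi\,\mathrm ds$, we have $I'=S-I$ and $I(0)=0$. Hence $\int(S-I)I\,\mathrm d\tau=\frac12I(\tau_*)^2\ge0$, which means $\|2\Lambda-\Id\|\le1$. This bound passes to $\Lambda_N$ and to its adjoint, so that
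\begin{equation}\label{eq:firm}
\|XS\|^2\le\langle XS,S\rangle\qquad\text{for } X\in\{\Lambda_N,\ \Id-\Lambda_N,\ \Id-\Lambda_N^*\},\quad S\in V_N.
\end{equation}

The scattering operator is $\Sigma_N=\gamma\Psi$, where $\Psi I=\phi^{-1}\sum_{\br'}W_{\br'}\Phi I$. By (A3), we can write $\Psi=(1-g)\Pi+g\Psi'$, where $\Psi'$ has nonnegative entries and both $\Psi'$ and its adjoint fix the functions of $\bx$. The Schur test gives $\|\Psi'\|\le1$. Therefore
\begin{equation}\label{eq:Psi}
\Psi\Pi=\Pi\Psi=\Pi,\qquad\|\Psi-\Pi\|\le g .
\end{equation}

\subsection{Global operator}
Eliminating the intensity, we obtain the linear system
\begin{equation}\label{eq:sys}
(\Id-\Sigma_N\Lambda_N)S=b,\qquad S\in V_N,
\end{equation}
where $b$ collects the thermal source and the scattered incoming radiation. With $u=\Pi S$ and $f=S-u$, it is equivalent to
\begin{align}
M_Nu&=\Pi\Lambda_Nf+\gamma^{-1}\Pi b,\qquad M_N=(\gamma^{-1}-\Pi\Lambda_N)|_{U_N},\label{eq:u}\\
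f&=\gamma(\Psi-\Pi)\Lambda_N(u+f)+(\Id-\Pi)b.\label{eq:f}
\end{align}
By (A2), transfer along $-\br$ is the adjoint of transfer along $\br$. Thus $M_N$ is symmetric. Its quadratic form is the restriction to $U_N$ of
\begin{equation}\label{eq:M}
\cM(u)=\bigl\langle\tfrac\kappa\sigma u,u\bigr\rangle+\langle(\Id-\Lambda)u,u\rangle,\qquad u\in L^2(D).
\end{equation}
Theorem~\ref{th:solver} will show that it is enough to precondition $M_N$.

\subsection{Preconditioner}\label{sec:prec}
For a dyadic cube $Q\subseteq D$, let $h_Q$ be its side, $\hat Q$ its parent, and $u_Q$ the unweighted mean of $u$ over $Q$. Let $E_l$ be the averaging operator over the cubes of side $2^{-l}$, and let $E=E_L$.

\paragraph{Scales above the cell size.}
The dyadic cubes with $h_Q\ge1/n$ form an octree (a quadtree if $d=2$). For a vector $z=(z_Q)$ indexed by this tree, let $\bar z$ be the function equal to $z_Q$ on each cell $Q$. With the convention $z_{\hat D}=0$, we define, for $0\le j\le J$,
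\begin{equation}\label{eq:K}
\cG(z)=\sum_Qh_Q^{d-1}(z_Q-z_{\hat Q})^2,\qquad
\cK_j(u)=\min_z\bigl\{2^{-j}\|Eu-\bar z\|^2+\cG(z)\bigr\}.
\end{equation}
The weights in $\cG$ are purely geometric. The medium appears only at the leaves.

\paragraph{Scales below the cell size.}
Let $Q$ be a dyadic cube contained in a cell, possibly the cell itself. Let $\Delta_Qu$ be the Haar component of $u$ on $Q$, which equals $u_{Q'}-u_Q$ on each child $Q'$ and vanishes outside $Q$. Let $i(Q)\in\{0,\dots,J\}$ be the least $i\ge0$ such that $k_Qh_Q\le2^i$. We define
\begin{equation}\label{eq:D}
\cD_j(u)=2^{-j}\sum_{i(Q)\le j}\|\Delta_Qu\|^2 .
\end{equation}
Then $\sum_jm_j\cD_j(u)=\sum_Qp_Q\|\Delta_Qu\|^2$, with $p_Q=\sum_{j\ge i(Q)}2^{-j}m_j$. The number $p_Q$ measures the part of the line for which $Q$ is transparent, and so plays the role of an escape probability.

\begin{definition}
{\rm The preconditioner $B_N$ is the symmetric operator on $U_N$ with quadratic form
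\begin{equation}\label{eq:B}
\cB(u)=\bigl\langle\tfrac\kappa\sigma u,u\bigr\rangle+(L+1)\sum_{j=0}^Jm_j\cK_j(u)+H\sum_{j=0}^Jm_j\cD_j(u).
\end{equation}}
\end{definition}

\begin{proposition}\label{pr:cost}
The operator $B_N$ is positive definite. Given the weights $m_j$, it can be factored in $O(N_s+n^d(J+1)^3)$ operations. Each application of $B_N^{-1}$ then takes $O(N_s+n^d(J+1)^2)$ operations.
\end{proposition}
\begin{pf}
If $\cK_J(u)=0$ then $Eu=0$, while $\cD_J(u)=2^{-J}\|u-Eu\|^2$. This proves definiteness. By (A1), $\cB(u)=\cB(Eu)+\cB(u-Eu)$. The second term is diagonal in the Haar basis, and the Haar transform on $U_N$ costs $O(N_s)$ operations.

For the first term, keep the minimization variables $z^0,\dots,z^J$ of $\cK_0,\dots,\cK_J$ as unknowns. This gives a positive definite matrix whose Schur complement represents $\cB(Eu)$. Group $z_Q^0,\dots,z_Q^J$ into one block, adding $u_Q$ when $Q$ is a cell. Blocks are coupled only along the edges of the tree. Block Cholesky elimination from the leaves thus creates no new blocks. It costs $O((J+1)^3)$ per node for the factorization and $O((J+1)^2)$ per node for a solve.
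\end{pf}
No entry of $\Lambda_N$ is needed, and the cost does not depend on the number of directions.

\section{Spectral analysis}\label{sec:spec}
In Section~\ref{sec:prel} we collect estimates on a single line and on a single cube. In Section~\ref{sec:res} we prove the averaging estimate, compare $\cM$ with $\cB$ above and below the cell size, and deduce the convergence of the solver.

The guiding idea is to pass through step functions. Their transfer energy is bounded by the sum of their squared values, whatever the opacity, and their translates obey a bound of the same kind.

\subsection{Preliminaries}\label{sec:prel}
We use the weighted Hardy inequality \cite{Muck} in its discrete form \cite{Mic}: with $H$ as in \eqref{eq:HR},
\begin{equation}\label{eq:hardy}
\sum_{j=0}^Jm_j\Bigl(\sum_{i=j}^Jx_i\Bigr)^2\le4H\sum_{j=0}^Jm_jx_j^2\qquad\text{for all }x_0,\dots,x_J\ge0 .
\end{equation}

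Consider a segment $[s_0,s_1]$ with a positive piecewise constant opacity $\chi$. We regard a square integrable function $u$ on it as a function of the optical depth $\tau\in[0,\tau_*]$, and extend it by zero to $\mathbb R$. Its \textit{transfer energy} is $e[\chi](u)=\int(u-\Lambda u)u\,\mathrm d\tau$. Since $\Lambda$ has kernel $e^{-(\tau-\tau')}$ for $\tau'<\tau$,
\begin{align}
e[\chi](u)&=\int_{\mathbb R}u^2\,\mathrm d\tau-\frac12\iint_{\mathbb R^2}e^{-|\tau-\tau'|}u(\tau)u(\tau')\,\mathrm d\tau\,\mathrm d\tau'\label{eq:e1}\\
&=\frac14\iint_{\mathbb R^2}e^{-|\tau-\tau'|}\bigl(u(\tau)-u(\tau')\bigr)^2\,\mathrm d\tau\,\mathrm d\tau'\label{eq:e2}\\
&=\min_{v\in H^1(\mathbb R)}\int_{\mathbb R}\bigl[(u-v)^2+(v')^2\bigr]\,\mathrm d\tau.\label{eq:e3}
\end{align}
The last identity holds because the minimizer solves Feautrier's equation $v-v''=u$, whose Green function is $\frac12e^{-|\tau|}$.

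\begin{proposition}\label{pr:line}
The transfer energy has the following properties.
\begin{enumerate}
\item If $\beta^{-1}\chi\le\tilde\chi\le\beta\chi$, then $\beta^{-1}e[\chi]\le e[\tilde\chi]\le\beta\,e[\chi]$.
\item We have $e[\chi](u)\le\int u^2\,\mathrm d\tau$. If $\tau_*\le1$, then also $e[\chi](u)\ge\frac12\int u^2\,\mathrm d\tau$.
\item If $u=\sum_pc_p\mathbf 1_{I_p}$ with disjoint intervals $I_p$, then $e[\chi](u)\le2\sum_pc_p^2$.
\item Let $I_p\subset\mathbb R$ be disjoint intervals of the $\tau$ axis, of length at most $\lambda$, with $\lambda\ge1$. If $u_p$ is the mean of $u$ on $I_p$, then $\sum_p\int_{I_p}(u-u_p)^2\,\mathrm d\tau\le2\lambda^2e[\chi](u)$.
\end{enumerate}
\end{proposition}
\begin{pf}
Minimizing \eqref{eq:e3} first outside $[0,\tau_*]$ gives
\[
e[\chi](u)=\min_v\Bigl\{\int_{s_0}^{s_1}\bigl[\chi(u-v)^2+\chi^{-1}(\partial_sv)^2\bigr]\mathrm ds+v(s_0)^2+v(s_1)^2\Bigr\}.
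\]
This proves part 1 and, with $v=0$, the upper bound in part 2. The lower bound follows from \eqref{eq:e1} and the Cauchy--Schwarz inequality. For part 3, disjointness gives
\begin{equation}\label{eq:step}
\bigl(u(\tau)-u(\tau')\bigr)^2\le2\sum_pc_p^2\bigl(\mathbf 1_{I_p}(\tau)-\mathbf 1_{I_p}(\tau')\bigr)^2 .
\end{equation}
We insert this in \eqref{eq:e2} and note that the indicator of an interval of optical length $\lambda$ has energy $1-e^{-\lambda}\le1$. For part 4, let $v$ be the minimizer in \eqref{eq:e3} and $v_p$ its mean on $I_p$. The Poincar\'e inequality yields
\[
\int_{I_p}(u-u_p)^2\le\int_{I_p}(u-v_p)^2\le2\int_{I_p}(u-v)^2+2\lambda^2\int_{I_p}(v')^2,
\]
and we sum over $p$.
\end{pf}

For $\bm y\in\Om^\perp$, let $\ell(\bm y,\Om)=(\bm y+\mathbb R\Om)\cap D$. The energies of the $j$th frequency group and of the whole line are
\begin{equation}\label{eq:Ej}
\cE_j(u)=\sum_\Om w_\Om\int_{\Om^\perp}e[2^{-j}k]\bigl(u|_{\ell(\bm y,\Om)}\bigr)\,\mathrm d\bm y,\qquad
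\cE(u)=\sum_{j=0}^Jm_j\cE_j(u).
\end{equation}
They are nonnegative quadratic forms, so their square roots satisfy the triangle inequality.

\begin{proposition}\label{pr:groups}
For $u\in L^2(D)$ we have $\cE_j(u)\le2^{-j}\|u\|^2$ and
\begin{equation}\label{eq:groups}
(2\beta)^{-1}\cE(u)\le\langle(\Id-\Lambda)u,u\rangle\le2\beta\,\cE(u).
\end{equation}
Moreover, for any finite family of disjoint dyadic cubes and any $j$,
\begin{equation}\label{eq:cubes}
\cE_j\Bigl(\sum_Qc_Q\mathbf 1_Q\Bigr)\le2\sqrt d\,\sum_Qh_Q^{d-1}c_Q^2 .
\end{equation}
\end{proposition}
\begin{pf}
We use Proposition~\ref{pr:line}. The first claim is part 2. The middle term of \eqref{eq:groups} equals $\sum_\br W_\br\int_{\Om^\perp}e[k\phi(\cdot,\br)](u)\,\mathrm d\bm y$. By part 1, replacing $\phi$ with $\phi_0$ changes it by at most a factor $\beta$. If $\nu$ is in a group $j<J$, then $e[k\phi_0(\nu)]$ is within a factor $2$ of $e[2^{-j}k]$, again by part 1. If $\nu$ is in the last group, it is within a factor $2$ of $2^J\phi_0(\nu)\,e[2^{-J}k]$, by part 2. This proves \eqref{eq:groups}. Finally, \eqref{eq:cubes} follows from part 3, because the projection of $Q$ onto $\Om^\perp$ has measure at most $\sqrt d\,h_Q^{d-1}$.
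\end{pf}

The last tool is a Poincar\'e inequality that uses only the discrete directions.

\begin{proposition}\label{pr:cube}
Let $Q$ be a dyadic cube and $u\in L^2(Q)$. Let $u_{Q,\Om}(\bx)$ be the mean of $u$ on the chord of $Q$ through $\bx$ with direction $\Om$. Then
\[
\eta\,\|u-u_Q\|_{L^2(Q)}^2\le C\sum_\Om w_\Om\|u-u_{Q,\Om}\|^2_{L^2(Q)} .
\]
\end{proposition}
\begin{pf}
By scaling, let $Q=[0,1]^d$. Put $\rho(\bm v)=\int_{Q\cap(Q-\bm v)}(u(\bx+\bm v)-u(\bx))^2\,\mathrm d\bx$. Averaging in one coordinate at a time (the Efron--Stein inequality) gives
\[
\|u-u_Q\|_{L^2(Q)}^2\le\sum_{i=1}^d\int_0^1\rho(t\bm e_i)\,\mathrm dt .
\]
Fix a direction with $\mu=\min_i|\Omega_i|>0$, and let $O$ be its orbit under sign changes. Fix $i$, and set $q=\lceil1/|\Omega_i|\rceil$ and $s=t/(2q|\Omega_i|)$. Then $q\le2/\mu$ and $t/4\le s\le t/2\le1/2$. Splitting a displacement into $q$ equal parts gives $\rho(t\bm e_i)\le q^2\rho(2s|\Omega_i|\bm e_i)$.

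Suppose that $\bx$ and $\bx+2s|\Omega_i|\bm e_i$ lie in $Q$. Choose $\Om'\in O$ with $\Omega'_i>0$ and with every other coordinate pointing from $\bx$ towards the center of $Q$. Then $\bx+s\Om'\in Q$, and the remaining displacement is $s\Om''$ with $\Om''\in O$. Hence $\rho(2s|\Omega_i|\bm e_i)\le4\sum_{\Om'\in O}\rho(s\Om')$, and so
\[
\mu^2\|u-u_Q\|_{L^2(Q)}^2\le C\sum_{\Om'\in O}\int_0^\infty\rho(s\Om')\,\mathrm ds\le C\sum_{\Om'\in O}\|u-u_{Q,\Om'}\|^2_{L^2(Q)} .
\]
For the last step we used that, on a chord of length $\lambda\le\sqrt d$, we have $\frac12\iint(u(s)-u(s'))^2\,\mathrm ds\,\mathrm ds'=\lambda\int(u-u_{Q,\Om'})^2\,\mathrm ds$. The weights are constant on each orbit, so multiplying by $w_\Om$ and summing proves the claim.
\end{pf}

\subsection{Theoretical results}\label{sec:res}
We start with the averaging estimate. The medium does not appear in its statement.

\begin{theorem}\label{th:avg}
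For each direction $\Om$, let $f_\Om\in L^2(D)$. Suppose that, on almost every chord $\ell(\bm y,\Om)$, the function $f_\Om$ has the form $\sum_pc_p\mathbf 1_{I_p}$ with disjoint intervals, where the intervals and the values may depend on $\bm y$ and $\Om$. Let $V_\Om=\int_{\Om^\perp}\sum_pc_p^2\,\mathrm d\bm y$. If $f=\sum_\Om w_\Om f_\Om$ and $z_Q=f_Q$, then
\[
\cG(z)\le C\,R\,(L+1)\sum_\Om w_\Om V_\Om .
\]
\end{theorem}
\begin{pf}
Extend all functions by zero to $\mathbb R^d$. Chords have length at most $\sqrt d$, and \eqref{eq:step} holds in any parametrization of a line. Therefore
\begin{equation}\label{eq:transl}
\|f_\Om\|_{L^2}^2\le\sqrt d\,V_\Om,\qquad\|f_\Om(\cdot+s\Om)-f_\Om\|_{L^2}^2\le4sV_\Om\quad(s>0).
\end{equation}

\textit{Step 1: regularity in one direction.} Let $\psi(\lambda)=1+\min\{|\lambda|,n\}$. We claim that
\begin{equation}\label{eq:psi}
\psi(\lambda)\le2+C\int_0^1\frac{|e^{\mathrm is\lambda}-1|^2}{(s+1/n)^2}\,\mathrm ds .
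\end{equation}
We may assume that $\lambda_0=\min\{|\lambda|,n\}\ge1$. For $s\le1/\lambda_0$ the denominator is at most $4/\lambda_0^2$. Moreover, since $|\lambda|/\lambda_0\ge1$,
\[
\int_0^{1/\lambda_0}|e^{\mathrm is\lambda}-1|^2\,\mathrm ds=\frac2{\lambda_0}\Bigl(1-\frac{\sin(\lambda/\lambda_0)}{\lambda/\lambda_0}\Bigr)\ge\frac{2(1-\sin1)}{\lambda_0}.
\]
This proves \eqref{eq:psi}. By Plancherel's theorem and \eqref{eq:transl},
\begin{equation}\label{eq:dir}
\int_{\mathbb R^d}\psi(\Om\cdot\bxi)\,|\hat f_\Om(\bxi)|^2\,\mathrm d\bxi\le CV_\Om\Bigl(1+\int_0^1\frac{\mathrm ds}{s+1/n}\Bigr)\le C(L+1)V_\Om .
\end{equation}

\textit{Step 2: averaging.} Write $\bxi=|\bxi|\bm e$, $t=|\Om\cdot\bm e|\le1$ and $\zeta=\min\{|\bxi|,n\}$. Then
\[
\frac{\psi(|\bxi|)}{\psi(\Om\cdot\bxi)}\le\frac{1+\zeta}{1+t\zeta}\le\frac{1+n}{1+tn}\le\frac2{t+1/n}.
\]
The Cauchy--Schwarz inequality and the definition of $R$ give
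\[
\psi(|\bxi|)\,|\hat f(\bxi)|^2\le2R\sum_\Om w_\Om\,\psi(\Om\cdot\bxi)\,|\hat f_\Om(\bxi)|^2 .
\]
By \eqref{eq:dir}, it remains to show that $\cG(z)\le C\int\psi(|\bxi|)|\hat f|^2\,\mathrm d\bxi$.

\textit{Step 3: passage to the tree.} A cube of side $2^{-l}$ has $h_Q^{d-1}=2^l|Q|$. Hence
\[
\cG(z)=\|E_0f\|_{L^2(D)}^2+\sum_{l=1}^L2^l\|E_lf-E_{l-1}f\|_{L^2(D)}^2\le\|f\|_{L^2}^2+2\sum_{l=0}^{L-1}2^l\|f-E_lf\|_{L^2(D)}^2 .
\]
Split $f$ at the Fourier radius $2^l$. Apply the Poincar\'e inequality on each cube to the smooth part, and the contractivity of $\Id-E_l$ to the other part. This gives
\[
\|f-E_lf\|_{L^2(D)}^2\le C\int\min\{1,4^{-l}|\bxi|^2\}\,|\hat f|^2\,\mathrm d\bxi .
\]
Since $\sum_{l<L}2^l\min\{1,4^{-l}|\bxi|^2\}\le C\min\{|\bxi|,n\}$, the proof is complete.
\end{pf}

We now compare the tree with the transfer energy. A single frequency does not control the tree, but that frequency and all the more transparent ones together do.

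\begin{theorem}\label{th:coarse}
Under {\rm(A1)}, for all $u\in L^2(D)$ and $0\le j\le J$,
\begin{equation}\label{eq:coarse}
\cE_j(Eu)\le C(L+1)\,\cK_j(u),\qquad
\cK_j(u)\le CR\,(L+1)\Bigl(\sum_{i=j}^J\cE_i(u)^{1/2}\Bigr)^2 .
\end{equation}
\end{theorem}
\begin{pf}
For any $z$ we have $\bar z=\sum_Q(z_Q-z_{\hat Q})\mathbf 1_Q$. We apply \eqref{eq:cubes} to each of the $L+1$ levels of this sum and obtain $\cE_j(\bar z)\le C(L+1)\cG(z)$. Since $\cE_j(Eu)\le2\cdot2^{-j}\|Eu-\bar z\|^2+2\cE_j(\bar z)$, the first inequality follows.

For the second one we construct a suitable $z$. Fix a chord, and parametrize it by $\tau=\int k\,\mathrm ds$, measured from its entry point. Extended by zero, $u$ is a function of $\tau$ supported in $[0,2^J]$. Let $A_i$ be the averaging operator over the intervals $[p2^i,(p+1)2^i)$, $p\in\mathbb Z$, and write $e_i=e[2^{-i}k](u)$. The optical depth for the opacity $2^{-i}k$ is $2^{-i}\tau$. Thus parts 4 and 2 of Proposition~\ref{pr:line} give
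\begin{equation}\label{eq:mart}
\int(u-A_iu)^2\,\mathrm d\tau\le2^{i+1}e_i,\qquad\int(u-A_{i+1}u)^2\,\mathrm d\tau\le2^{i+3}e_i,\qquad\int u^2\,\mathrm d\tau\le2^{J+1}e_J .
\end{equation}
Set $f^i=A_iu-A_{i+1}u$ for $i<J$, and $f^J=A_Ju$, so that $A_ju=\sum_{i=j}^Jf^i$. The function $f^i$ is constant on intervals of length $2^i$. For $i<J$ it is the orthogonal projection $A_i(u-A_{i+1}u)$. By \eqref{eq:mart}, its values $c_p$ satisfy, for every $i\le J$,
\[
\sum_pc_p^2=2^{-i}\int(f^i)^2\,\mathrm d\tau\le8e_i .
\]

Now restrict $f^i$ to the chord and return to the geometric coordinate. The intervals change, but the values do not. Doing this on all the chords with direction $\Om$ defines a function $f^i_\Om$ on $D$. These functions satisfy the hypothesis of Theorem~\ref{th:avg}, with $\sum_\Om w_\Om V_\Om\le8\cE_i(u)$. Let $z^i$ be the vector of the means of $\sum_\Om w_\Om f^i_\Om$ over the cubes of the tree, and let $z=\sum_{i=j}^Jz^i$. Then
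\[
\cG(z)^{1/2}\le\sum_{i=j}^J\cG(z^i)^{1/2}\le C\sqrt{R(L+1)}\,\sum_{i=j}^J\cE_i(u)^{1/2}.
\]
Moreover, $\bar z=E\sum_\Om w_\Om\sum_{i\ge j}f^i_\Om$. Since $k$ is constant on the cells, $E$ is a contraction in the weighted norm. By convexity and the first bound in \eqref{eq:mart},
\[
2^{-j}\|Eu-\bar z\|^2\le2^{-j}\sum_\Om w_\Om\Bigl\|u-\sum_{i=j}^Jf^i_\Om\Bigr\|^2\le2\cE_j(u).
\]
Inserting this $z$ in \eqref{eq:K} and using $R\ge1/2$ concludes the proof.
\end{pf}

Below the cell size, the comparison involves neither $L$ nor $R$. This is why the final bound does not depend on the mesh.

\begin{theorem}\label{th:fine}
Under {\rm(A1)}, for all $u\in L^2(D)$ and $0\le j\le J$,
\begin{equation}\label{eq:fine}
\eta\,\cD_j(u)\le C\,\cE_j(u),\qquad\cE_j(u-Eu)\le C\Bigl(\sum_{i=j}^J\cD_i(u)^{1/2}\Bigr)^2 .
\end{equation}
\end{theorem}
\begin{pf}
The family of cubes with $i(Q)\le j$ is closed under passing to dyadic subcubes, and its maximal elements form a partition $\mathcal P$ of $D$. By the orthogonality of the Haar components and Proposition~\ref{pr:cube},
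\[
\eta\,\cD_j(u)=\eta\sum_{Q\in\mathcal P}2^{-j}k_Q\|u-u_Q\|^2_{L^2(Q)}\le C\sum_\Om w_\Om\sum_{Q\in\mathcal P}2^{-j}k_Q\|u-u_{Q,\Om}\|^2_{L^2(Q)} .
\]
The cubes of $\mathcal P$ cut almost every chord into disjoint intervals. On each of them the opacity $2^{-j}k$ is constant, and the optical length is at most $\sqrt d$. By part 4 of Proposition~\ref{pr:line}, the right-hand side is at most $C\cE_j(u)$.

For the second inequality, write $u-Eu=\sum_{i=0}^Ju^i$, with $u^i=\sum_{i(Q)=i}\Delta_Qu$. By Proposition~\ref{pr:groups},
\[
\cE_j\Bigl(\sum_{i\le j}u^i\Bigr)\le2^{-j}\Bigl\|\sum_{i\le j}u^i\Bigr\|^2=\cD_j(u).
\]
Let $i>j$. The cubes with $i(Q)=i$ satisfy $2^{i-1}<k_Qh_Q\le2^i$. Within each cell they belong to a single generation, so they are disjoint. The function $u^i$ is constant on their children, and \eqref{eq:cubes} gives
\[
\cE_j(u^i)\le C\sum_{i(Q)=i}h_Q^{-1}\|\Delta_Qu\|_{L^2}^2\le C\,2^{-i}\sum_{i(Q)=i}\|\Delta_Qu\|^2\le C\,\cD_i(u).
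\]
The triangle inequality for $\cE_j^{1/2}$ concludes the proof.
\end{pf}

We can now prove the main result.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:disc}, assume {\rm(A1)}, {\rm(A2)} and {\rm(A4)}. Then, for all $u\in L^2(D)$,
\begin{equation}\label{eq:main}
\cM(u)\le C\beta\,\cB(u),\qquad\cB(u)\le C\beta H\bigl(R(L+1)^2+1/\eta\bigr)\,\cM(u).
\end{equation}
Consequently, on every dyadic refinement of the cells and for all cell values $\sigma>0$ and $\kappa\ge0$, the eigenvalues of $B_N^{-1}M_N$ are positive and
\begin{equation}\label{eq:cond}
\frac{\lambda_{\max}(B_N^{-1}M_N)}{\lambda_{\min}(B_N^{-1}M_N)}\le\Theta:=C\beta^2H\bigl(R(L+1)^2+1/\eta\bigr).
\end{equation}
\end{theorem}
\begin{pf}
Write $\cK=\sum_jm_j\cK_j$ and $\cD=\sum_jm_j\cD_j$. Multiply \eqref{eq:coarse} and \eqref{eq:fine} by $m_j$, sum over $j$, and apply \eqref{eq:hardy}. We obtain
\begin{align}
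\cE(Eu)&\le C(L+1)\,\cK(u),&\cK(u)&\le CHR\,(L+1)\,\cE(u),\nonumber\\
\cE(u-Eu)&\le CH\,\cD(u),&\cD(u)&\le C\eta^{-1}\cE(u).\label{eq:finesum}
\end{align}
Since $\cE(u)\le2\cE(Eu)+2\cE(u-Eu)$, it follows that
\[
C^{-1}\cE(u)\le(L+1)\,\cK(u)+H\,\cD(u)\le CH\bigl(R(L+1)^2+1/\eta\bigr)\,\cE(u).
\]
We use \eqref{eq:groups} and add the nonnegative absorption term, which is the same in \eqref{eq:M} and \eqref{eq:B}. This gives \eqref{eq:main}. Restricting to $U_N$ gives \eqref{eq:cond}.
\end{pf}

\begin{remark}
{\rm By the min--max principle, \eqref{eq:main} also compares each eigenvalue of $M_N$ with the corresponding eigenvalue of $B_N$. This includes the small eigenvalues, which are responsible for slow convergence and which a clustering statement leaves undetermined.}
\end{remark}

\begin{remark}
{\rm The factor $R(L+1)^2$ comes only from replacing the cell-level problem by trees. Indeed, \eqref{eq:finesum} gives $\cE(Eu)\le CH\eta^{-1}\cE(u)$. If $(L+1)\cK(u)$ is replaced by $\cE(Eu)$ in \eqref{eq:B}, the condition number is therefore at most $C\beta^2H/\eta$ for every $n$. The price is a dense system of size $n^d$.}
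\end{remark}

We return to the nonsymmetric system \eqref{eq:sys}. As in \cite{JBR}, we use a CRD problem as an inner solver. Let $\theta=(1-g)/4$. Given $S=u+f$, one \textit{cycle} computes $S'=u'+f'$ as follows.
\begin{enumerate}
\item Obtain $u'$ by $\lceil\frac12\sqrt\Theta\log(2/\theta)\rceil$ conjugate gradient steps for \eqref{eq:u}, preconditioned by $B_N$ and started from $u$.
\item Obtain $f'$ by evaluating the right-hand side of \eqref{eq:f} at $u'+f$.
\end{enumerate}
We measure errors in the \textit{energy norm} $\tn S=\|\Pi S\|_{\cM}+\|S-\Pi S\|$, where $\|u\|_{\cM}=\cM(u)^{1/2}$.

\begin{theorem}\label{th:solver}
In the setting of Section~\ref{sec:disc}, assume {\rm(A1)--(A4)}. Then \eqref{eq:sys} has a unique solution $S_*$, and the iterate after $p$ cycles satisfies
\[
\tn{S^{(p)}-S_*}\le\frac5{1-g}\Bigl(\frac{1+g}2\Bigr)^p\,\tn{S^{(0)}-S_*}.
\]
Hence, for $0<\epsilon<1$, the error is reduced by the factor $\epsilon$ with at most $C_g\sqrt\Theta\,\log(2/\epsilon)$ applications of each of $\Lambda_N$, $\Sigma_N$ and $B_N^{-1}$, where $C_g$ depends only on $g$.
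\end{theorem}
\begin{pf}
Let $f\in V_N$ with $\Pi f=0$, and put $Gf=M_N^{-1}\Pi\Lambda_Nf$. Since $f$ is orthogonal to $Gf$, inequality \eqref{eq:firm} gives
\[
\|Gf\|_{\cM}^2=\langle\Lambda_Nf,Gf\rangle=-\langle f,(\Id-\Lambda_N^*)Gf\rangle\le\|f\|\,\|Gf\|_{\cM}.
\]
The intensity $I=\Lambda_N(Gf+f)$ satisfies $Gf=\gamma\Pi I$. By \eqref{eq:firm} and $\gamma\le1$,
\[
\|I\|^2\le\langle I,\gamma\Pi I+f\rangle\le\|\Pi I\|^2+\|I-\Pi I\|\,\|f\|.
\]
For $v\in U_N$ we have $(\Id-\Pi)\Lambda_Nv=-(\Id-\Pi)(\Id-\Lambda_N)v$, to which \eqref{eq:firm} applies once more. We have thus shown
\begin{equation}\label{eq:three}
\|Gf\|_{\cM}\le\|f\|,\quad\|(\Id-\Pi)\Lambda_N(Gf+f)\|\le\|f\|,\quad\|(\Id-\Pi)\Lambda_Nv\|\le\|v\|_{\cM}.
\end{equation}
If $b=0$, a solution has $u=Gf$, and $\|f\|\le g\|f\|$ by \eqref{eq:Psi}, \eqref{eq:f} and \eqref{eq:three}. Hence it vanishes, and \eqref{eq:sys} is uniquely solvable.

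From now on, $u,f,u',f'$ denote errors. Let $x=\|f\|$ and $y=\|u-Gf\|_{\cM}$, and define $x'$ and $y'$ likewise. The standard conjugate gradient bound \cite{Gre} and \eqref{eq:cond} give $u'=Gf+v$, with $\|v\|_{\cM}\le\theta y$. By \eqref{eq:Psi} and \eqref{eq:three},
\[
x'\le g(x+\theta y),\qquad y'=\|Gf+v-Gf'\|_{\cM}\le x+\theta y+x'\le2(x+\theta y).
\]
Thus $x'+\theta y'\le(g+2\theta)(x+\theta y)$, and $g+2\theta=(1+g)/2$. Finally, the first bound in \eqref{eq:three} and $\theta\le1/4$ give $\theta\tn{u+f}\le x+\theta y\le\frac54\tn{u+f}$. This proves the estimate. A cycle needs one formal solution per conjugate gradient step and two more, which gives the count.
\end{pf}

\section{Standard profiles and quadratures}\label{sec:appl}

\subsection{Frequency grids}
For $0\le a\le1$ we use the reference profile
\begin{equation}\label{eq:phia}
\phi_0(\nu)=\max\Bigl\{e^{-\nu^2},\frac a{1+\nu^2}\Bigr\}.
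\end{equation}
It is the Doppler profile for $a=0$ and the Lorentz profile for $a=1$.

For $0<a\le1$, the Voigt function $\frac a\pi\int e^{-(\nu-t)^2}(a^2+t^2)^{-1}\mathrm dt$ is within an absolute factor of \eqref{eq:phia}. For $|\nu|\le2$, both functions are of order one. For $\nu>2$, the range $|t|\le1/\nu$ contributes $O(e^{-\nu^2})$, the range $1/\nu<|t|<\nu/2$ contributes $O(a\nu e^{-\nu^2/4})$, and the contribution of $|t|\ge\nu/2$ is comparable to $a/\nu^2$. On the other hand, the range $0\le t\le1$ contributes at least $e^{-\nu^2}/4$.

The set $\{\phi_0>2^{-j}\}$ is the interval $(-y_j,y_j)$, where $y_j^2=\max\{j\log2,\ a2^j-1\}$.

\begin{definition}\label{def:res}
{\rm A frequency grid \textit{resolves} the profile \eqref{eq:phia}, with constant $c_0$, if
\[
m_j\ge(y_{j+1}-y_j)/c_0\quad\text{and}\quad m_0+\dots+m_j\le c_0\,y_{j+1}\qquad\text{for }0\le j\le J .
\]}
\end{definition}
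The midpoint rule on the $2(J+1)$ intervals $\pm[y_j,y_{j+1}]$ has this property with $c_0=2$, and so does the midpoint rule on any refinement of them. For a resolving grid, $\sum_\nu\omega_\nu\phi_0(\nu)$ is bounded above and below in terms of $c_0$. Normalizing a profile as in (A2) therefore changes $\beta$ only by a bounded factor.

\begin{proposition}\label{pr:H}
If the frequency grid resolves \eqref{eq:phia}, then $H\le Cc_0^2\log^2(1+\min\{T,1/a\})$.
\end{proposition}
\begin{pf}
We have $H\le c_0^2\max_i\sum_{j=i}^Jy_{i+1}/(y_{j+1}-y_j)$. Let $j_0$ be the first index with $a2^j\ge j+2$, and let $j_0=\infty$ if $a=0$. Then $j_0\le C\log(2/a)$, and the inequality persists for all $j\ge j_0$. For these $j$ we have $y_j^2=a2^j-1$ and $y_{j+1}\ge\sqrt2\,y_j$. The terms with $j\ge j_0$ are thus dominated by a geometric series, and their sum is at most $C$.

For every $j$ we have $y_{j+1}^2-y_j^2\ge\log2$. For $i\le j<j_0$ this gives $y_{i+1}/(y_{j+1}-y_j)\le Cy_{j+1}^2\le C(j+1)$. These terms sum to at most $C(1+\min\{j_0,J\})^2$.
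\end{pf}

\subsection{Angular grids}
The bound $R\le n$ holds for every quadrature. Much more is true when the directions are well spread.

\begin{proposition}\label{pr:R}
The following two statements hold.
\begin{enumerate}
\item Suppose that the sphere can be partitioned into sets of normalized measure $w_\Om$, each lying within distance $\vartheta$ of its node $\Om$. Then $R\le\log(1+n)+\vartheta n$ and $\eta\ge C^{-1}-2\vartheta$.
\item Take $P\ge n$ independent uniform directions and all their sign changes, with equal weights. Then, with probability at least $1-C/n^2$, we have $R\le C\log(1+n)$ and $\eta\ge C^{-1}$.
\end{enumerate}
\end{proposition}
\begin{pf}
For $d\in\{2,3\}$, the band $\{|\Om\cdot\bm e|\le t\}$ has normalized measure at most $\min\{t,1\}$. In part 1, the nodes in this band therefore have total weight at most $\min\{t,1\}+\vartheta$. Integrating against $(t+1/n)^{-2}\,\mathrm dt$ over $(0,\infty)$ gives the bound on $R$. The bound on $\eta$ holds because $\min_i\Omega_i^2$ is $2$-Lipschitz and has positive mean.

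For part 2, the variable $X_{\bm e}=(|\Om\cdot\bm e|+1/n)^{-1}$ lies in $[0,n]$ and has mean at most $\log(1+n)$. Hence $\mathbb E\exp(X_{\bm e}/n)\le\exp(2\log(1+n)/n)$. By Markov's inequality, the mean of $P\ge n$ samples exceeds $(d+3)\log(1+n)$ with probability at most $(1+n)^{-d-1}$. If $|\bm e-\bm e'|\le1/n$, then $X_{\bm e}\le2X_{\bm e'}$. A union bound over a net of $Cn^{d-1}$ points gives the bound on $R$, which symmetrization does not increase. The bound on $\eta$ follows from Hoeffding's inequality.
\end{pf}

We say that a family of quadratures \textit{resolves the cells} if $R=O(\log2n)$ and $\eta$ is bounded below. By Proposition~\ref{pr:R}, a sufficiently small angular spacing of order $1/n$ is enough, and $O(n)$ well chosen directions are enough even for $d=3$.

\begin{theorem}\label{th:voigt}
In the setting of Section~\ref{sec:disc}, assume {\rm(A1)}, {\rm(A3)} and $\eta\ge\eta_0>0$, and let the profiles be normalized as in {\rm(A2)}. Let $\mathcal N(\epsilon)$ be the number of formal solutions that the method of Theorem~\ref{th:solver} needs to reduce the error in the energy norm by the factor $\epsilon\in(0,1)$.
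\begin{enumerate}
\item Suppose that each cell has its own Voigt profile, with damping parameter and Doppler width in fixed compact subsets of $(0,\infty)$ and with bulk velocity in a fixed ball. If the frequency grid resolves the Lorentz profile, then
\[
\mathcal N(\epsilon)\le C'\sqrt R\,\log(2n)\,\log(2/\epsilon).
\]
\item Suppose that the medium is static and has a single Voigt profile, with unit Doppler width and damping $a\in[0,1]$, where $a=0$ is the Doppler profile. If the frequency grid resolves \eqref{eq:phia}, then
\[
\mathcal N(\epsilon)\le C'\log(1+\min\{T,1/a\})\,\sqrt R\,\log(2n)\,\log(2/\epsilon).
\]
\end{enumerate}
The constant $C'$ depends only on $d$, $g$, $c_0$, $\eta_0$ and, in part 1, on the fixed ranges. It does not depend on $\sigma$, $\kappa$, $T$ or the mesh. If the angular grid resolves the cells, then $\sqrt R\log(2n)=O(\log^{3/2}2n)$.
\end{theorem}
\begin{pf}
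In part 1, the profiles are positive, continuous and asymptotic to multiples of $\nu^{-2}$, uniformly in the parameters. Hence (A2) holds with $\phi_0=1/(1+\nu^2)$ and a bounded $\beta$, and Proposition~\ref{pr:H} with $a=1$ gives $H\le Cc_0^2$. In part 2, (A2) holds with \eqref{eq:phia} and with $\beta$ depending only on $c_0$, and Proposition~\ref{pr:H} bounds $H$. In both cases (A4) holds, and Theorem~\ref{th:solver} applies.
\end{pf}

\subsection{The unpreconditioned problem}
We finally show that a preconditioner is necessary, even in the simplest medium.

\begin{theorem}\label{th:lower}
Let $\kappa=0$ and $\sigma=T/\sqrt d$ on all of $D$, with $T\ge2$. Let scattering be isotropic CRD, and let $\phi$ be the normalized profile \eqref{eq:phia} on a resolving frequency grid. Then, on every sufficiently fine mesh, there is a right-hand side $b\in U_N$ for which unpreconditioned GMRES for \eqref{eq:sys}, started from zero, needs at least $cT^{1/4}$ iterations to halve the residual in the norm $\|\cdot\|$. For $a=0$, it needs at least $cT^{1/2}(\log T)^{-1/4}$ iterations. Here $c>0$ depends only on $d$ and $c_0$.
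\end{theorem}
\begin{pf}
For $b\in U_N$, the Krylov spaces lie in $U_N$, where the operator of \eqref{eq:sys} equals $M_N$. Its eigenvalues lie in $(0,1]$. By \eqref{eq:e1}, it is the compression to $U_N$ of the Fourier multiplier on $\mathbb R^d$ with symbol
\[
F(\bxi)=\sum_\br W_\br\,\phi(\nu)\,\frac{(\Om\cdot\bxi)^2}{(\sigma\phi(\nu))^2+(\Om\cdot\bxi)^2}.
\]
This symbol takes every value in $[0,1)$. Let $\delta=\sum_\nu\omega_\nu\min\{\phi(\nu),1/T\}$. The function $t^2/(1+t^2)$ is $1$-Lipschitz with values in $[0,1]$, so
\[
|F(\bxi+\bm\zeta)-F(\bxi)|\le C\delta\,(1+|\bm\zeta|).
\]
Fix a nonzero smooth function $\rho$ supported in the interior of $D$. By Plancherel's theorem, $\rho(\bx)e^{\mathrm i\bxi\cdot\bx}$ is an approximate eigenfunction of the multiplier for the value $F(\bxi)$, with relative residual at most $C\delta$. Choose finitely many $\bxi$ whose values $F(\bxi)$ are $\delta$-dense in $[0,1]$, and project the corresponding functions onto a sufficiently fine mesh. Since $M_N$ is symmetric, every point of $[0,1]$ then lies within $C\delta$ of an eigenvalue of $M_N$.

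Let $q$ be a polynomial of degree at most $m$, with $q(0)=1$ and $|q|\le1/2$ on the spectrum. Let $q_*=\max_{[0,1]}|q|\ge1$. Markov's inequality for polynomials gives $|q'|\le2m^2q_*$ on $[0,1]$. Thus $q_*\le1/2+Cm^2\delta q_*$, which forces $m\ge C^{-1}\delta^{-1/2}$. For a symmetric positive definite matrix and a given $m$, some right-hand side attains the minimax bound over the spectrum \cite[Section~3.1]{Gre}. Hence some $b$ requires at least $C^{-1}\delta^{-1/2}$ iterations.

Finally, \eqref{eq:m} and Definition~\ref{def:res} give $\delta\le\beta T^{-1}\sum_jm_j\le\beta c_0\,y_{J+1}/T$, with $\beta$ depending only on $c_0$. We have $y_{J+1}\le C\sqrt T$ in general, and $y_{J+1}\le C\sqrt{\log T}$ for $a=0$.
\end{pf}

This medium has $n=1$. For it, Theorem~\ref{th:voigt} gives $O(1)$ formal solutions per digit for the Lorentz profile, and $O(\log T)$ for the Doppler profile.

\section{Conclusions}\label{sec:concl}
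We studied the robustness of iterative solvers for line transfer with respect to the physical parameters and to the geometry of the medium, a question left open in \cite{BRBS}. Unpreconditioned GMRES is not robust, since its worst-case iteration count grows at least like a power of the optical thickness. Under (A1)--(A4), an explicit preconditioner made of escape probabilities and geometric trees achieves the bound \eqref{eq:cond}. For resolved Voigt lines with parameters in fixed ranges, this bound is the same for all opacities, all arrangements of the cells and all dyadic refinements. It is polylogarithmic in the number of cells when the angular grid resolves them.

We do not claim that the factor $R\log^2(2n)$ is optimal, and we have not tested the size of the constants numerically. The analysis leaves out purely coherent scattering, velocity fields that are large compared with the line width, continuum opacity, polarization, and formal solvers that interpolate between finitely many characteristics. These are natural subjects for further work.

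\begin{thebibliography}{99}\small
\bibitem{AL} M.~L. Adams and E.~W. Larsen, Fast iterative methods for discrete-ordinates particle transport calculations, Prog. Nucl. Energy 40 (2002), 3--159.
\bibitem{Azmy} Y.~Y. Azmy, Unconditionally stable and robust adjacent-cell diffusive preconditioning of weighted-difference particle transport methods is impossible, J. Comput. Phys. 182 (2002), 213--233.
\bibitem{BRBS} P. Benedusi, S. Riva, L. Belluzzi and S. Serra-Capizzano, Analysis of eigenvalue clustering leads to optimal scaling in numerical radiative transfer, arXiv:2602.21958.
\bibitem{BP} J. Bergh and J. Peetre, On the spaces $V_p$ $(0<p\le\infty)$, Boll. Un. Mat. Ital. (4) 10 (1974), 632--648.
\bibitem{BL} J.~P. Bj{\o}rgen and J. Leenaarts, Numerical non-LTE 3D radiative transfer using a multigrid method, Astron. Astrophys. 599 (2017), A118.
\bibitem{FTA} P. Fabiani Bendicho, J. Trujillo Bueno and L. Auer, Multidimensional radiative transfer with multilevel atoms. II. The non-linear multigrid method, Astron. Astrophys. 324 (1997), 161--176.
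\bibitem{FF} U. Frisch and H. Frisch, Non-LTE transfer. III. Asymptotic expansion for small $\epsilon$, Mon. Not. R. Astron. Soc. 181 (1977), 273--280.
\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988), 110--125.
\bibitem{Gre} A. Greenbaum, Iterative Methods for Solving Linear Systems, SIAM, Philadelphia, 1997.
\bibitem{GMZ} K.~D. Gremban, G.~L. Miller and M. Zagha, Performance evaluation of a new parallel preconditioner, Proc. 9th International Parallel Processing Symposium (1995), 65--69.
\bibitem{JBR} G. Janett, P. Benedusi and F. Riva, Numerical solutions to linear transfer problems of polarized radiation. IV. Efficient preconditioning in a physics-based framework, Astron. Astrophys. 682 (2024), A68.
\bibitem{KT} H. Koch and D. Tataru, Dispersive estimates for principally normal pseudodifferential operators, Comm. Pure Appl. Math. 58 (2005), 217--284.
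\bibitem{Mic} L. Miclo, An example of application of discrete Hardy's inequalities, Markov Process. Related Fields 5 (1999), 319--330.
\bibitem{Muck} B. Muckenhoupt, Hardy's inequality with weights, Studia Math. 44 (1972), 31--38.
\bibitem{OAB} G.~L. Olson, L.~H. Auer and J.~R. Buchler, A rapidly convergent iterative solution of the non-LTE line radiation transfer problem, J. Quant. Spectrosc. Radiat. Transfer 35 (1986), 431--442.
\bibitem{Osw} P. Oswald, Multilevel norms for $H^{-1/2}$, Computing 61 (1998), 235--255.
\bibitem{Ryb} G.~B. Rybicki, Escape probability methods, in Methods in Radiative Transfer (W. Kalkofen, ed.), Cambridge University Press, 1984.
\bibitem{Sch1} M. Schlottbom, Uniform convergence of diffusion synthetic acceleration for heterogeneous slab transport, arXiv:2609.31346.
\bibitem{Sch2} M. Schlottbom, Convergence of diffusion synthetic acceleration in several space dimensions, arXiv:2612.40690.
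\bibitem{ST} D.~A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014), 835--885.
\bibitem{WWM} J.~S. Warsa, T.~A. Wareing and J.~E. Morel, Krylov iterative methods and the degraded effectiveness of diffusion synthetic acceleration for multidimensional $S_N$ calculations in problems with material discontinuities, Nucl. Sci. Eng. 147 (2004), 218--248.
\end{thebibliography}

\end{document}
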